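# On the basis property of Silverman's smoothed functional principal components

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ordinary functional principal components form an orthonormal basis. Silverman's smoothed components are orthogonal only in a penalized inner product, and we ask whether they are still a basis of the space in which the data lie. In an abstract Hilbert space, they form a Riesz basis after normalization, uniformly in the smoothing parameter, whenever the covariance and the penalty are comparable with diagonal operators ordered in opposite directions. We then give a complete answer for derivative penalties and stationary processes on an interval whose spectral density $f$ is monotone up to constant factors. The components, in their natural order, form a Schauder basis of $L^2$ if and only if $f$ is positive and $f(\xi)/f(2\xi)$ is bounded at infinity. Thus they are a basis for every Matérn covariance, but not for the squared exponential covariance, however small the smoothing parameter. For fully observed Gaussian curves, the same condition decides whether the system of all $n$ sample components remains well conditioned as $n\to\infty$.

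*Keywords:* Functional PCA, Smoothing, Hilbert space, Riesz basis, Stationary process, Interpolation

*2020 MSC:* 62H25, 62R10, 46B15

## 1. Introduction

Functional principal component analysis (FPCA) serves two purposes. It identifies a few leading modes of variation, and it supplies a coordinate system for curves; see Ramsay and Silverman [17]. The large sample theory of the leading modes goes back to Dauxois et al. [3]. The coordinate system is orthonormal, so its stability is never in question.

Sample components are often rough, and several ways of smoothing them are available. Rice and Silverman [18] penalize the variance, whereas Silverman [19] places the penalty in the norm. Ocaña et al. [13] describe the second method as FPCA for a modified inner product, and Huang et al. [7] derive it from penalized rank one approximation. Robust and multivariate versions appear in [1] and [21]. Qi and Zhao [16] obtain error bounds and asymptotic normality. Lakraj and Ruymgaart [11] formulate the method for an abstract pair of operators, and study a fixed number of components when the smoothing parameter satisfies $\alpha=o(n^{-1})$.

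This theory concerns the first purpose of FPCA. For the second, Silverman's method raises a difficulty. The components are orthogonal in the penalized inner product, but the curves need not have finite penalized norm, and errors are measured in the original norm. Do the smoothed components still form a basis of the original space? We have not found this question in the literature.

We first give a sufficient condition in the abstract setting of [11], with a bound that involves neither $\alpha$ nor eigenvalue gaps. Our main result is that the condition is also necessary for derivative penalties and stationary processes on $[0,1]$ with monotone spectral density. In that class the components form a basis exactly when the eigenvalues of the covariance operator satisfy $\sup_k\lambda_k/\lambda_{2k}<\infty$. It is therefore for very smooth processes that smoothing destroys the basis. For Gaussian data we prove the same dichotomy for the full sample system. With a squared exponential covariance, that system degenerates even for some sequences $\alpha=o(n^{-1})$.

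The closest earlier results belong to operator theory. Riesz bases of eigenfunctions are known for strongly regular ordinary differential operators (the Mikhailov–Kesel'man theorem; see also [6, Chapter XIX]) and for certain integral operators with discontinuous kernels [10]. Such results treat one operator at a time and rely on a prescribed singularity of its kernel. Our positive results use Peetre's interpolation theorem [14]. The idea of obtaining bases by interpolation is due to others; see Mityagin [12] for doubly orthogonal systems and Pyatkov [15] for self-adjoint pencils. Our converse uses a finite rank identity for resolvents of convolution equations, of the kind studied in [8]. The converse and the sample results appear to be new.

Section 2 collects assumptions and known tools, and Section 3 describes the smoothed expansion. The results are stated in Section 4 and proved in Section 5.

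## 2. Theoretical framework

Let $\mathbb H$ be a real, separable, infinite-dimensional Hilbert space, and write $(a\otimes b)x=\langle x,b\rangle a$. The letters $C$ and $c$ denote positive constants that may change from line to line, and $\asymp$ denotes two-sided bounds with such constants. Quadratic forms equal $+\infty$ outside their domains.

**Assumption 1.** The random element $X\in\mathbb H$ is centered, $\mathrm E\|X\|^2<\infty$, and its covariance operator $\Sigma$ is injective, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots>0$. The penalty $R$ is a nonnegative self-adjoint operator with form domain $\mathbb V=\mathcal D(R^{1/2})$.

This assumption is in force throughout. Given independent copies $X_1,\dots,X_n$ of $X$, put $\hat\Sigma=n^{-1}\sum_iX_i\otimes X_i$. For Gaussian data, centering at the sample mean only replaces $n$ by $n-1$ in the law of $n\hat\Sigma$, and does not affect our results.

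For nonzero vectors $v_1,v_2,\dots$, let $\rho\in[1,\infty]$ be the least number such that all finite sums satisfy

$$\rho^{-1}\sum_kc_k^2\|v_k\|^2\le\Big\|\sum_kc_kv_k\Big\|^2\le\rho\sum_kc_k^2\|v_k\|^2. \tag{2.1}$$

Equivalently, the matrix of cosines between the vectors has its spectrum in $[\rho^{-1},\rho]$. A complete system with $\rho<\infty$ is, after normalization, a *Riesz basis*. A *Schauder basis* is a sequence in which every vector has a unique convergent expansion. Every Riesz basis is a Schauder basis.

A function $h:(0,\infty)\to(0,\infty)$ is *quasi-concave* if $h(\nu)$ is nondecreasing and $h(\nu)/\nu$ is nonincreasing. We use the following form of Peetre's theorem.

**Lemma 1.** *For every quasi-concave $h$ there is a function $\tilde h$, with $h/2\le\tilde h\le2h$, that has the following property. Let $B_1,B_2$ be injective nonnegative self-adjoint operators on two Hilbert spaces, and let $U$ be a linear map from the first space to the second. If $\|Ux\|^2\le\kappa\|x\|^2$ and $\|B_2^{1/2}Ux\|^2\le\kappa\|B_1^{1/2}x\|^2$ for all $x$, then*

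$$\|\tilde h(B_2)^{1/2}Ux\|^2\le\kappa\|\tilde h(B_1)^{1/2}x\|^2 .$$

We also need two Gaussian inequalities. Let $\hat\Gamma$ be the sample covariance of $n$ copies of a centered Gaussian vector with covariance $\Gamma$, and let $r=\operatorname{tr}\Gamma/\|\Gamma\|$. By [9, Theorem 9], for $u\ge1$,

$$\|\hat\Gamma-\Gamma\|\le C_0\|\Gamma\|\max\{\sqrt{r/n},\ r/n,\ \sqrt{u/n},\ u/n\}$$

with probability at least $1-e^{-u}$, where $C_0$ is an absolute constant. Suppose that $X$ is Gaussian and that $W$ is a positive self-adjoint operator with bounded inverse, such that $\Sigma\le bW$ and $\operatorname{tr}(W^{-1}\Sigma)\le bd$, where $1\le d\le n$. Applying the inequality to $W^{-1/2}X$ shows that, with probability at least $1-e^{-d}$,

$$|\langle(\hat\Sigma-\Sigma)x,x\rangle|\le C_0b\sqrt{d/n}\,\|W^{1/2}x\|^2\quad\text{for all }x. \tag{2.2}$$

Next, if $Z$ is an $l\times n$ standard Gaussian matrix with $l\ge16n$, then [4, Theorem II.13] gives, with probability at least $1-2e^{-l/32}$,

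$$\tfrac14\,l\,|b|^2\le|Zb|^2\le\tfrac94\,l\,|b|^2\quad\text{for all }b\in\mathbb R^n. \tag{2.3}$$

## 3. Silverman's expansion in an abstract Hilbert space

For $\alpha>0$, define as in [11]

$$T_\alpha=(I+\alpha R)^{-1/2},\qquad\langle x,y\rangle_\alpha=\langle x,y\rangle+\alpha\langle R^{1/2}x,R^{1/2}y\rangle .$$

On $(\mathbb V,\langle\cdot,\cdot\rangle_\alpha)$ the operator $T_\alpha^2\Sigma$ is compact, self-adjoint and injective, and its quadratic form is $\langle\Sigma x,x\rangle$. Silverman's components $\gamma_{\alpha,k}$ are its orthonormal eigenvectors, listed so that the eigenvalues $\lambda_{\alpha,k}$ decrease. Replacing $\Sigma$ by $\hat\Sigma$ and keeping the nonzero eigenvalues gives the sample components $\hat\gamma_{\alpha,k}$. For Gaussian data there are $n$ of them, almost surely. If eigenvalues are repeated, our statements hold for every choice of eigenvectors.

Put

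$$\gamma^*_{\alpha,k}=(I+\alpha R)\gamma_{\alpha,k}=\Sigma\gamma_{\alpha,k}/\lambda_{\alpha,k}.$$

These vectors are biorthogonal to the components in $\mathbb H$. Hence the only possible expansion of $x\in\mathbb H$ in the components has partial sums

$$S_{\alpha,K}\,x=\sum_{k\le K}\langle x,\gamma^*_{\alpha,k}\rangle\gamma_{\alpha,k}.$$

They converge to $x$ when $x\in\mathbb V$, so the components are complete in $\mathbb H$. They form a Schauder basis of $\mathbb H$ exactly when $\sup_K\|S_{\alpha,K}\|<\infty$. We denote by $\rho_\alpha$ and $\hat\rho_{\alpha,n}$ the constant in (2.1) for the population system and for the full sample system, respectively.

The scores $\langle X,\gamma_{\alpha,k}\rangle$ are uncorrelated, with variances $\lambda_{\alpha,k}$. The linear regression of $X$ on the first $K$ scores is

$$X_{\alpha,K}=\sum_{k\le K}\langle X,\gamma_{\alpha,k}\rangle\gamma^*_{\alpha,k}.$$

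## 4. Basis theory

### *4.1. Matched operators*

Call $(\Sigma,R)$ *$\kappa$-matched* if there are an orthonormal basis $(u_j)$ of $\mathbb H$ and sequences $\sigma_1\ge\sigma_2\ge\cdots>0$ and $0\le r_1\le r_2\le\cdots$ such that, with $x_j=\langle x,u_j\rangle$,

$$\sum_j\sigma_jx_j^2\le\langle\Sigma x,x\rangle\le\kappa\sum_j\sigma_jx_j^2,\qquad\sum_jr_jx_j^2\le\|R^{1/2}x\|^2\le\kappa\sum_jr_jx_j^2 \tag{4.1}$$

for all $x$. In words, rougher directions carry less variance, up to a constant factor. The two operators need not commute.

**Theorem 1.** *If $(\Sigma,R)$ is $\kappa$-matched, then $\rho_\alpha\le4\kappa$ for every $\alpha>0$.*

No amount of smoothing then costs more than a constant factor in unexplained variance.

**Corollary 1.** *If $(\Sigma,R)$ is $\kappa$-matched, then for all $\alpha>0$ and $K\ge1$,*

$$\mathrm E\|X-X_{\alpha,K}\|^2\le4\kappa^2\sum_{k>K}\lambda_k .$$

The next result covers all $n$ sample components, including those that are not consistent. It is uniform in $\alpha$, so $\alpha$ may depend on the data.

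**Theorem 2.** *Let $X$ be Gaussian and let $(\Sigma,R)$ be $\kappa$-matched. Suppose that $r_j\asymp j^\beta$ for large $j$, where $\beta>1$. There are constants $C,c$, depending only on $\kappa$ and $(r_j)$, such that*

$$\Pr\Big(\sup_{\alpha>0}\hat\rho_{\alpha,n}>C\Big)\le Ce^{-cn}.$$

### *4.2. A dichotomy for stationary processes*

**Assumption 2.** We have $\mathbb H=L^2(0,1)$, $\mathbb V=H^m(0,1)$ and $\|R^{1/2}\phi\|=\|\phi^{(m)}\|$ for some integer $m\ge1$. The process $X$ is the restriction to $[0,1]$ of a second order stationary process. Its spectral density lies between two positive multiples of an even integrable function $f$ that is nonincreasing on $(0,\infty)$ and not almost everywhere zero.

The usual penalty has $m=2$. Let $\mathcal F\phi(\xi)=\int\phi(s)e^{-is\xi}\,ds$, where $\phi$ is extended by zero. Then $\langle\Sigma\phi,\phi\rangle\asymp\int f|\mathcal F\phi|^2$. We call $f$ *doubling* if it is positive and $\sup_{\xi\ge1}f(\xi)/f(2\xi)<\infty$. Our main result is as follows.

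**Theorem 3.** *Under Assumption 2, the following are equivalent.*

*(a) For some $\alpha>0$, the sequence $(\gamma_{\alpha,k})_{k\ge1}$ is a Schauder basis of $L^2(0,1)$.*

*(b) $\sup_{\alpha>0}\rho_\alpha<\infty$.*

*(c) $f$ is doubling.*

*(d) $\sup_k\lambda_k/\lambda_{2k}<\infty$.*

*If these conditions fail, then for each $\alpha>0$ the sequence $(S_{\alpha,K}\,x)_{K\ge1}$ is unbounded for all $x$ in a dense $G_\delta$ subset of $L^2(0,1)$.*

**Theorem 4.** *Let Assumption 2 hold, and let $X$ be Gaussian.*

*(i) If $f$ is doubling, the conclusion of Theorem 2 holds.*

*(ii) If $f$ is not doubling, there is a sequence $\alpha_n\to0$ such that*

$$\inf_{\alpha\ge\alpha_n}\hat\rho_{\alpha,n}\to\infty\quad\text{almost surely.} \tag{4.2}$$

*(iii) If $f(2\xi)/f(\xi)\to0$ as $\xi\to\infty$, or if $f$ has bounded support, then (4.2) holds whenever $n^{2m}\alpha_n\to\infty$.*

**Remark 1.** Matérn spectral densities are doubling. For the covariance $\exp(-|s-s'|^p)$, $0<p\le2$, the components form a basis exactly when $p<2$. Theorem 4(iii) applies to $p=2$ and to the covariance $\{1+(s-s')^2\}^{-1}$. It allows $\alpha_n=n^{-3/2}$, which lies in the regime of [11].

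**Remark 2.** The failure is caused by the end points. For a stationary process on the circle with the periodic penalty, the trigonometric functions are an orthogonal system of components. On the interval, however, boundary conditions cannot repair it. The proofs of the negative statements apply unchanged to every closed subspace $\mathbb V$ with $H_0^m\subset\mathbb V\subset H^m$. We obtain no rate of divergence, and we do not assert divergence for the sample paths of $X$ itself.

### *4.3. Behavior near the end points*

The positive half of the dichotomy follows from Section 4.1 and a standard interpolation argument.

**Lemma 2.** *Under Assumption 2, if $f$ is doubling, then $(\Sigma,R)$ is $\kappa$-matched for some $\kappa$, with $\sigma_j=cf(j)$ and $r_j=cj^{2m}\mathbf 1_{\{j>m\}}$.*

For the negative half we regularize $f$. For integers $K\ge1$, put

$$M_K=\sup_{\xi>0}f(\xi)\min(1,\xi/K)^{2K}.$$

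This sequence is finite, positive and nonincreasing, and $M_K\ge f(K)$. It gives rough eigenvalue bounds without the regularity conditions needed for sharp asymptotics such as those of Widom [20].

**Lemma 3.** *Under Assumption 2, for all $K\ge1$ and $\phi\in L^2(0,1)$,*

$$\int_{|\xi|\le K/8}|\mathcal F\phi|^2\le CM_K^{-1}\langle\Sigma\phi,\phi\rangle+2K^34^{-K}\|\phi\|^2, \tag{4.3}$$

$$\lambda_{3K+1}\le CM_K,\qquad M_{40K}\le C\lambda_K, \tag{4.4}$$

$$M_{2K}\le\max\{f(K),16^{-K}M_K\}. \tag{4.5}$$

*Each of conditions (c) and (d) of Theorem 3 is equivalent to $\sup_KM_K/M_{2K}<\infty$.*

On $(0,K)$ we use the norm $\|\phi\|_{H^m}^2=\|\phi\|^2+\|\phi^{(m)}\|^2$. It controls the intermediate derivatives uniformly in $K\ge1$.

**Lemma 4.** *(i) Let $K\to\infty$ along a sequence, and let $\phi_K\in H^m(0,K)$ satisfy $\|\phi_K\|_{H^m}\le C$ and $\int_{|\xi|\le1/8}|\mathcal F\phi_K|^2\to0$. Then $\phi_K,\dots,\phi_K^{(m-1)}$ tend to zero uniformly within any fixed distance of the end points.*

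*(ii) Under Assumption 2, for all large $K$ and all $\phi\in H^m(0,1)$,*

$$\|\phi\|^2\le C\big\{K^{-2m}\|\phi^{(m)}\|^2+M_K^{-1}\langle\Sigma\phi,\phi\rangle\big\}. \tag{4.6}$$

The following lemma is the central step.

**Lemma 5.** *Let Assumption 2 hold. Let $K=K_n\to\infty$ satisfy $M_K/M_{2K}\to\infty$, and let $\alpha=\alpha_n\ge K^{-2m}$. Put $t=\alpha K^{2m}/M_{2K}$ and $F_n=(I+tT_\alpha^2\Sigma)^{-1}$. There do not exist a constant $C$ and numbers $\eta_n\to0$ such that, for all large $n$,*

$$\|F_n\psi\|\le C\|\psi\|+\eta_nK^{-m}\|\psi^{(m)}\|\quad\text{for all }\psi\in C_c^\infty(0,1). \tag{4.7}$$

The idea is that a sharp drop in $M_K$ forces an associated Green function to vanish near the end points. Stationarity transports this along the diagonal, up to an error of finite rank. Inequality (4.7) would make that error smooth, whereas a dimension count shows that the Green function is singular on the diagonal.

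## 5. Proofs

**Proof of Lemma 1.** The least concave majorant $\bar h$ of $h$ satisfies $h\le\bar h\le2h$ and has the form

$$\bar h(\nu)=c_0+c_1\nu+\int\min(\nu,\tau)\,d\mu(\tau),$$

with $c_0,c_1\ge0$ and a positive measure $\mu$; see [2, Section 5.4]. Define $\tilde h$ by replacing $\min(\nu,\tau)$ with $\nu\tau/(\nu+\tau)$. Then $\bar h/2\le\tilde h\le\bar h$. By the spectral theorem,

$$\langle\tau B_i(B_i+\tau)^{-1}x,x\rangle=\inf_{x=y+z}\big(\|B_i^{1/2}y\|^2+\tau\|z\|^2\big).$$

Applying $U$ to a decomposition of $x$ gives the required inequality for each $\tau$. Now integrate with respect to $\mu$ and add the terms in $c_0$ and $c_1$. □

**Proof of Theorem 1.** Put $a_j=1+\alpha r_j$ and $\nu_j=\sigma_j/a_j$, so that

$$\sum_j a_jx_j^2\le\|x\|_\alpha^2\le\kappa\sum_j a_jx_j^2.$$

The function

$$h(\nu)=\sup_j\min(1/a_j,\ \nu/\sigma_j) \tag{5.1}$$

is quasi-concave. Since $(a_j)$ increases and $(\sigma_j)$ decreases, $h(\nu_j)=1/a_j$.

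Consider $\mathbb V$ with squared norm $\sum a_jx_j^2$ and the operator $\operatorname{diag}(\nu_j)$. Consider also $\mathbb V$ with norm $\|\cdot\|_\alpha$ and the operator $T_\alpha^2\Sigma$. By (4.1), Lemma 1 applies to the identity map, with constant $\kappa$ in one direction and constant $1$ in the other. As $1/2\le\tilde h(\nu_j)a_j\le2$, every $x=\sum c_k\gamma_{\alpha,k}\in\mathbb V$ satisfies

$$\tfrac12\|x\|^2\le\sum_k\tilde h(\lambda_{\alpha,k})c_k^2\le2\kappa\|x\|^2. \tag{5.2}$$

In particular, $\frac12\|\gamma_{\alpha,k}\|^2\le\tilde h(\lambda_{\alpha,k})\le2\kappa\|\gamma_{\alpha,k}\|^2$. Substituting this in (5.2) gives (2.1) with $\rho=4\kappa$. □

**Proof of Corollary 1.** In (5.2) we have $c_k=\langle x,\gamma^*_{\alpha,k}\rangle$. Since $\mathbb V$ is dense, $\|\gamma^*_{\alpha,k}\|^2\le4\kappa/h(\lambda_{\alpha,k})$. The min–max principle gives $\lambda_{\alpha,k}\le\kappa\nu_k$ and $\sigma_k\le\lambda_k$. Hence, by (5.1),

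$$\lambda_{\alpha,k}\|\gamma^*_{\alpha,k}\|^2\le4\kappa\max(\lambda_{\alpha,k}a_k,\ \sigma_k)\le4\kappa^2\lambda_k .$$

By Theorem 1, the operators $S_{\alpha,K}^*$ are uniformly bounded and converge strongly to $I$. Thus $X_{\alpha,K}=S^*_{\alpha,K}X\to X$ in mean square. The scores are uncorrelated, so the error equals $\sum_{k>K}\lambda_{\alpha,k}\|\gamma^*_{\alpha,k}\|^2$. □

**Proof of Theorem 2.** We may assume that $n$ is large. We keep the notation above. The events and constants below do not depend on $\alpha$.

*Step 1: a form in which the sample components are orthogonal.* Let $N=\lceil\varepsilon n\rceil$, $w_j=\sigma_j+\sigma_Nr_j/r_N$ and $W=\operatorname{diag}(w_j)$. Then $\Sigma\le\kappa W$ and

$$\operatorname{tr}(W^{-1}\Sigma)\le\kappa\Big(N+\sum_{j>N}r_N/r_j\Big)\le C\kappa N.$$

For a small fixed $\varepsilon$, (2.2) gives

$$|\langle(\hat\Sigma-\Sigma)x,x\rangle|\le\tfrac12\sum_jw_jx_j^2\quad\text{for all }x, \tag{5.3}$$

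with probability at least $1-e^{-N}$.

Suppose that $\alpha r_N\ge1$, and put $\tau=\sigma_N/(\alpha r_N)$. Then $\nu_N\le\tau\le2\nu_N$ and $\tau a_j=\tau+\sigma_Nr_j/r_N$. By (4.1) and (5.3),

$$\langle\hat\Sigma x,x\rangle+\tau\|x\|_\alpha^2\asymp\sum_j(\nu_j+\tau)a_jx_j^2 .$$

Apply Lemma 1 in both directions, now to $B=T_\alpha^2\hat\Sigma+\tau I$ and $\operatorname{diag}(\nu_j+\tau)$. Since $h(\nu_j+\tau)\asymp1/a_{\min(j,N)}$, the form $Q(x)=\langle\tilde h(B)x,x\rangle_\alpha$ satisfies

$$Q(x)\asymp\|x\|^2+\|x\|_\alpha^2/a_N. \tag{5.4}$$

If $\alpha r_N<1$, then (5.4) holds with $Q(x)=\|x\|_\alpha^2$. In both cases the sample components are $Q$-orthogonal. It therefore suffices to prove

$$\|x\|_\alpha^2\le Ca_N\|x\|^2\quad\text{on the span of the sample components.} \tag{5.5}$$

Indeed, $Q\asymp\|\cdot\|^2$ on that span then bounds $\hat\rho_{\alpha,n}$.

*Step 2: proof of (5.5).* By (4.1), (2.3) and a union bound, the following holds with probability at least $1-Ce^{-n/2}$. For all $l\ge16n$ and all $y=\sum_ib_iX_i$,

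$$\sum_{j\le l}y_j^2\ge\tfrac14\,l\sigma_l|b|^2,\qquad\sum_{l<j\le2l}y_j^2\le\tfrac94\,\kappa\,l\sigma_l|b|^2 .$$

Let $l$ be the least integer with $l\ge16n$ and $\alpha r_l\ge1$. Then $a_l\le Ca_N$ and $a_{2^il}\ge c2^{i\beta}a_l$ for $i\ge0$. With $L=2^pl$, summation over dyadic blocks gives

$$\sum_{j>L}\frac{y_j^2}{a_j}\le C\sum_{i\ge p}2^{i(1-\beta)}\frac{l\sigma_l|b|^2}{a_l}\le C2^{p(1-\beta)}\sum_j\frac{y_j^2}{a_j}.$$

Fix $p$ so that the last factor $C2^{p(1-\beta)}$ is at most $1/(4\kappa)$. Then $a_L\le Ca_N$.

If $x$ lies in the span of the sample components, then $y=(I+\alpha R)x$ lies in the span of the $X_i$. By duality, $\sum_jy_j^2/a_j\le\kappa\|x\|_\alpha^2$. Splitting the following sum at $L$, we obtain

$$\|x\|_\alpha^2=\sum_jx_jy_j\le(\kappa a_L)^{1/2}\|x\|\,\|x\|_\alpha+\tfrac12\|x\|_\alpha^2 .$$

This proves (5.5). □

**Proof of Lemma 2.** Choose an integer $p\ge m$ such that $f(\xi)/f(\zeta)\le C(\zeta/\xi)^{2p}$ for $1\le\xi\le\zeta$. Let $(u_j)$ be the eigenbasis of the form $\|\phi^{(p)}\|^2$ on $H^p(0,1)$, which is the continuous Demmler–Reinsch basis [5]. Take its first $p$ elements to be the Legendre polynomials in order of degree. The remaining eigenvalues are of order $j^{2p}$, so $\|\phi\|_{H^p}^2\asymp\sum j^{2p}\phi_j^2$.

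Let $w$ be either $\xi^{2m}$ or $1/f(\xi)$, for $\xi\ge1$. The function

$$h(\nu)=\inf_{\xi\ge1}w(\xi)\max(1,\nu/\xi^{2p})$$

is quasi-concave, and $h(\xi^{2p})\asymp w(\xi)$. Restriction from $\mathbb R$ to $(0,1)$ and a Sobolev extension operator are both bounded on $L^2$ and on $H^p$. Write $[\xi]=\max(1,|\xi|)$. By Lemma 1, both maps are bounded between the spaces with squared norms

$$\sum_jw(j)\phi_j^2\qquad\text{and}\qquad\int w([\xi])|\mathcal F\phi|^2 .$$

Thus the first norm is equivalent to the restriction norm of the second.

For $w=\xi^{2m}$ this gives $\|\phi\|_{H^m}^2\asymp\sum j^{2m}\phi_j^2$. Taking the infimum modulo polynomials of degree less than $m$ yields $\|\phi^{(m)}\|^2\asymp\sum_{j>m}j^{2m}\phi_j^2$.

For $w=1/f$, passing to the dual norms gives $\int f([\xi])|\mathcal F\phi|^2\asymp\sum f(j)\phi_j^2$. Finally,

$$0\le\int\{f(\xi)-f([\xi])\}|\mathcal F\phi|^2\le\|f\|_1\sup_{|\xi|\le1}|\mathcal F\phi|^2\le C\sum_j j^{-2p}\phi_j^2\le C\sum_j f(j)\phi_j^2,$$

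because the functions $e^{is\xi}$, $|\xi|\le1$, are bounded in $H^p(0,1)$. □

**Proof of Lemma 3.** Put $\Phi(\xi)=e^{i\xi/2}\mathcal F\phi(\xi)$, and let $P_N$ be its Taylor polynomial of degree $N-1$ at zero. Then

$$|\Phi(\xi)-P_N(\xi)|\le\|\phi\|\frac{(|\xi|/2)^N}{N!}\le\|\phi\|\Big(\frac{3|\xi|}{2N}\Big)^N. \tag{5.6}$$

Write $|\cdot|_a$ for the norm of $L^2(-a,a)$. Choose $a\in(0,K]$ with $f(a)(a/K)^{2K}\ge M_K/2$. By monotonicity of $f$,

$$|\Phi|_a\le C(a/K)^K\big(\langle\Sigma\phi,\phi\rangle/M_K\big)^{1/2}.$$

This proves (4.3) if $a\ge b:=K/8$.

Suppose that $a<b$. A polynomial $P$ of degree less than $K$ satisfies $\sup_{[-a,a]}|P|\le K(2a)^{-1/2}|P|_a$, by its Legendre expansion. Chebyshev's bound for the growth of polynomials then gives $|P|_b\le K(2b/a)^K|P|_a$. Applying this to $P_K$, and using (5.6) on both intervals, we get

$$|\Phi|_b\le CK4^{-K}\big(\langle\Sigma\phi,\phi\rangle/M_K\big)^{1/2}+K^{3/2}2^{-K}\|\phi\|.$$

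This again gives (4.3).

If $\phi$ is orthogonal to all polynomials of degree less than $3K$, then $P_{3K}=0$. By (5.6), $|\Phi(\xi)|\le8^{-K}(|\xi|/K)^K\|\phi\|$ for $|\xi|\le K$. Hence

$$\int f|\Phi|^2\le\{2K64^{-K}M_K+2\pi f(K)\}\|\phi\|^2,$$

which proves the first part of (4.4). If $\phi$ is in the span of $\sin(\pi js)$, $j\le K$, then $\|\phi'\|\le\pi K\|\phi\|$, so $\int_{|\xi|\le5K}|\mathcal F\phi|^2\ge\pi\|\phi\|^2$. The second part follows from (4.3) with $40K$ in place of $K$. For (4.5), split the supremum defining $M_{2K}$ at $\xi=K$.

By (4.4) and monotonicity, (d) is equivalent to $\sup_KM_K/M_{2K}<\infty$. If the latter holds, (4.5) gives $M_{2K}\le f(K)$ for large $K$. Then $f(K)\le M_K\le CM_{4K}\le Cf(2K)$, and (c) follows. Finally, (c) implies $\lambda_j\asymp f(j)$ by Lemma 2, and hence implies (d). □

**Proof of Lemma 4.** (i) Extend $\phi_K$ by zero, and let $\phi$ be a weak limit point in $L^2(0,\infty)$. Then $\mathcal F\phi$ belongs to a Hardy space and vanishes on $[-1/8,1/8]$, so $\phi=0$. The compact embedding $H^m(0,T)\subset C^{m-1}[0,T]$ gives the assertion at the left end point. Reflection gives it at the right.

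(ii) We claim that, for large $K$ and $\phi\in H^m(0,K)$,

$$\|\phi\|^2\le C\Big(\|\phi^{(m)}\|^2+\int_{|\xi|\le1/8}|\mathcal F\phi|^2\Big). \tag{5.7}$$

Otherwise there are $K\to\infty$ and functions $\phi_K$ of unit norm for which both terms on the right tend to zero. By (i), subtracting functions whose $H^m$ norms tend to zero produces $\psi_K\in H_0^m(0,K)$. Plancherel's theorem gives

$$2\pi\|\psi_K\|^2\le\int_{|\xi|\le1/8}|\mathcal F\psi_K|^2+2\pi\,8^{2m}\|\psi_K^{(m)}\|^2\to0,$$

a contradiction. Rescale (5.7) to $(0,1)$, insert (4.3), and absorb the term $2K^34^{-K}\|\phi\|^2$. □

**Proof of Lemma 5.** Suppose that (4.7) holds. Pass to $(0,K)$ by the unitary map $\phi\mapsto K^{-1/2}\phi(\cdot/K)$. The form of $(I+\alpha R+t\Sigma)/(\alpha K^{2m})$ becomes

$$\mathcal E(\phi)=\epsilon\|\phi\|^2+\|\phi^{(m)}\|^2+\langle\mathcal C\phi,\phi\rangle,\qquad\epsilon=(\alpha K^{2m})^{-1}\le1 .$$

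Here $\mathcal C$ is the image of $\Sigma/M_{2K}$, an integral operator whose kernel is a continuous function of $s-s'$. Let $G$ be the inverse of the operator associated with $\mathcal E$. By (4.6),

$$\|\phi\|_{H^m}^2\le C\mathcal E(\phi), \tag{5.8}$$

so the maps $G:L^2\to H^m$ are uniformly bounded. On $C_c^\infty(0,K)$, the operator $F_n$ becomes $\psi\mapsto G\{\epsilon\psi+(-1)^m\psi^{(2m)}\}$. Thus (4.7) gives

$$\|G\psi^{(2m)}\|\le C\|\psi\|+\eta_n\|\psi^{(m)}\|. \tag{5.9}$$

For $0<\delta<1/m$, write $\nabla\phi(s)=\phi(s+\delta)-\phi(s)$, and define

$$q(s)=\sup\{(\nabla^m\phi(s))^2:\mathcal E(\phi)\le1\},\qquad0\le s\le K-m\delta .$$

Norms of differences are taken over the intervals on which they are defined. Constants below depend neither on $n$ nor on $\delta$. We shall obtain incompatible bounds on $\sup_sq(s)$.

*Step 1: the end point.* If $\mathcal E(\phi)\le1$, then (4.3) and (5.8) give

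$$\int_{|\xi|\le1/8}|\mathcal F\phi|^2\le CM_{2K}/M_K+CK^34^{-K}\to0 .$$

By Lemma 4(i), $q(0)\to0$ for each fixed $\delta$.

*Step 2: a commutator of bounded rank.* For $g\in C_c^\infty(0,K)$, put $\Delta g=(Gg)'-G(g')$. Integration by parts shows that $\Delta$ is symmetric. Moreover,

$$\mathcal E(Gg')=-\langle g,(Gg')'\rangle\le C\|g\|\,\mathcal E(Gg')^{1/2},$$

so that

$$\|Gg'\|_{H^m}\le C\|g\|. \tag{5.10}$$

Hence $\Delta$ extends to a self-adjoint operator on $L^2$ with $\|\Delta\|\le C$.

Let $\phi=Gg\in H^{2m}$. Suppose that $\phi,\dots,\phi^{(2m-1)}$ and $\mathcal C\phi$ vanish at both end points; these are $4m+2$ linear conditions on $g$. Then $(\mathcal C\phi)'=\mathcal C\phi'$. The equation

$$(-1)^m\phi^{(2m)}=g-\epsilon\phi-\mathcal C\phi$$

shows that $\phi\in H_0^{2m+1}$. Therefore $\phi'$ is in the domain of $G^{-1}$, and differentiating the equation gives $\phi'=Gg'$, that is, $\Delta g=0$. Consequently

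$$\Delta=\sum_{i=1}^{4m+2}\theta_i\,v_i\otimes v_i,\qquad|\theta_i|\le C,$$

with orthonormal $v_i$. Those $v_i$ with $\theta_i\ne0$ lie in $\Delta(C_c^\infty)\subset H^1$, and so are continuous. Pass to a subsequence along which every $\theta_i$ converges.

*Step 3: smoothness of the commutator.* Let $\|g\|\le1$ and $\phi=Gg$. By (5.9) and the symmetry of $G$,

$$|\langle\phi^{(m)},\psi^{(m)}\rangle|\le C\|\psi\|+\eta_n\|\psi^{(m)}\|,\qquad\psi\in C_c^\infty(0,K).$$

The Hahn–Banach theorem provides $g_1,g_2$, with $\|g_1\|\le C$ and $\|g_2\|\le\eta_n$, such that

$$\langle\phi^{(m)},\psi^{(m)}\rangle=\langle g_1,\psi\rangle+\langle g_2,\psi^{(m)}\rangle .$$

Thus $w=\phi^{(m)}-g_2$ satisfies $\|w\|\le C$ and $\|w^{(m)}\|\le C$, whence $\|w'\|\le C$. It follows that

$$\|\nabla^m\phi'\|\le\delta^{m-1}\|\nabla\phi^{(m)}\|\le\delta^{m-1}(C\delta+2\eta_n).$$

Together with (5.10) and density, this gives $\|\nabla^m\Delta g\|\le C\delta^m+2\eta_n$ whenever $\|g\|\le1$. In particular,

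$$|\theta_i|\,\|\nabla^mv_i\|\le C\delta^m+2\eta_n. \tag{5.11}$$

*Step 4: the upper bound.* The kernel $G(s,s')$ of $G$ is the reproducing kernel of $\mathcal E$. It is continuous on $[0,K]^2$, and

$$q(s)=\sum_{j,l=0}^m(-1)^{j+l}\binom mj\binom ml G(s+j\delta,s+l\delta).$$

The definition of $\Delta$ says that $(\partial_s+\partial_{s'})G(s,s')=\sum_i\theta_iv_i(s)v_i(s')$ in the sense of distributions. Since $G$ and the right side are continuous, we may integrate along lines parallel to the diagonal. This gives

$$q(s)=q(0)+\sum_i\theta_i\int_0^s(\nabla^mv_i)^2\le q(0)+\sum_i|\theta_i|\,\|\nabla^mv_i\|^2 .$$

A term with $\theta_i\to0$ is at most $4^m|\theta_i|$ and tends to zero. For the other terms we use (5.11). By Step 1,

$$\limsup_{n\to\infty}\ \sup_sq(s)\le C\delta^{2m}, \tag{5.12}$$

where $C$ depends on the nonzero limits of the $\theta_i$ but not on $\delta$.

*Step 5: the lower bound.* Let $\delta\le1/\{12(m+1)\}$ and $N=\lfloor K/\{(m+1)\delta\}\rfloor$, so that $N\ge12K$. Fix $\omega\in C_c^\infty(0,1)$ with $\omega(1/2)=1$. For $z\in\mathbb R^N$, put

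$$\phi_z(s)=\sum_{l=1}^Nz_l\,\omega\{(s-s_l)/\delta\},\qquad s_l=(l-1)(m+1)\delta .$$

Then $|\nabla^m\phi_z(s_l+\delta/2)|=|z_l|$ and $\|\phi_z\|_{H^m}^2\le C\delta^{1-2m}|z|^2$.

By (4.4), $\langle\mathcal C\phi,\phi\rangle\le C\|\phi\|^2$ on a subspace of codimension $6K$. Hence $\mathcal E(\phi_z)\le C\delta^{1-2m}|z|^2$ for $z$ in a subspace of $\mathbb R^N$ of dimension at least $N/2$. The projection onto this subspace has a diagonal entry of at least $1/2$. The subspace therefore contains a unit vector with $z_l^2\ge1/2$ for some $l$. We conclude that $\sup_sq(s)\ge c\delta^{2m-1}$, which contradicts (5.12) for small $\delta$. □

**Proof of Theorem 3.** Lemma 2 and Theorem 1 show that (c) implies (b), and (b) implies (a). By Lemma 3, (c) and (d) are equivalent.

Suppose that (c) fails, and fix $\alpha>0$. By Lemma 3, there are $K_n\to\infty$ with $M_{K_n}/M_{2K_n}\to\infty$, and $\alpha\ge K_n^{-2m}$ for large $n$. With $t$ and $F_n$ as in Lemma 5, the numbers $w_k=t\lambda_{\alpha,k}/(1+t\lambda_{\alpha,k})<1$ decrease to zero. For $\psi\in\mathbb V$, summation by parts gives

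$$\psi-F_n\psi=\sum_kw_k\langle\psi,\gamma^*_{\alpha,k}\rangle\gamma_{\alpha,k}=\sum_k(w_k-w_{k+1})S_{\alpha,k}\psi .$$

If $\sup_k\|S_{\alpha,k}\|$ were finite, (4.7) would hold with $\eta_n=0$. By Lemma 5, the supremum is infinite. Hence (a) fails, and the last assertion follows from the Banach–Steinhaus theorem. □

**Proof of Theorem 4.** Part (i) follows from Lemma 2 and Theorem 2 with $\beta=2m$. For (ii) and (iii), it suffices to prove the following claim.

*Claim.* If $K=K_n\to\infty$ is a deterministic sequence with $K=o(n)$ and $M_K/M_{2K}\to\infty$, then (4.2) holds with $\alpha_n=K^{-2m}$.

In case (ii), such a sequence exists by Lemma 3, after repeating terms if necessary. In case (iii), (4.5) gives $M_{4L}/M_L\to0$ as $L\to\infty$. Take $L=\lceil\max(\alpha_n^{-1/(2m)},\sqrt n)\rceil$, which is $o(n)$, and let $K$ be whichever of $L$ and $2L$ gives the larger ratio $M_K/M_{2K}$.

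To prove the claim, consider any deterministic $L=L_n\to\infty$ with $L=o(n)$, and put $W=M_L(I+L^{-2m}R)+\Sigma$. Split $\Sigma$ after its first $3L$ eigenvalues. By (4.4),

$$\operatorname{tr}(W^{-1}\Sigma)\le3L+C\operatorname{tr}(I+L^{-2m}R)^{-1}\le CL .$$

Apply (2.2) with $b=1$ and $d=\max(CL,\sqrt n)$, and then use (4.6) and the Borel–Cantelli lemma. There are $\eta_n\to0$ such that, almost surely, for all large $n$ and all $\phi\in\mathbb V$,

$$M_L^{-1}|\langle(\hat\Sigma-\Sigma)\phi,\phi\rangle|\le\eta_n\big\{L^{-2m}\|\phi^{(m)}\|^2+M_L^{-1}\langle\Sigma\phi,\phi\rangle\big\}. \tag{5.13}$$

Fix an outcome for which (5.13) eventually holds both for $L=2K$ and for $L=\lceil\sqrt{nK}\rceil$. Suppose that $\hat\rho_{\alpha,n}\le C$ along a subsequence, for some $\alpha=\alpha(n)\ge K^{-2m}$. We shall derive (4.7) along this subsequence.

Define the forms

$$a(\phi)=\frac{\|\phi\|_\alpha^2}{\alpha K^{2m}},\qquad\mathcal E(\phi)=a(\phi)+\frac{\langle\Sigma\phi,\phi\rangle}{M_{2K}},$$

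and note that $a(\phi)\le\|\phi\|^2+K^{-2m}\|\phi^{(m)}\|^2$. Define $\hat{\mathcal E}$ and $\hat F_n$ by replacing $\Sigma$ with $\hat\Sigma$. The corresponding bilinear forms satisfy

$$\mathcal E(F_n\psi,\cdot)=a(\psi,\cdot)=\hat{\mathcal E}(\hat F_n\psi,\cdot),$$

and so $\hat{\mathcal E}(\hat F_n\psi)\le a(\psi)$. By (5.13) with $L=2K$, we have $|\hat{\mathcal E}-\mathcal E|\le\eta_n\mathcal E$. For $z=F_n\psi-\hat F_n\psi$, it follows that

$$\mathcal E(z)=(\hat{\mathcal E}-\mathcal E)(\hat F_n\psi,z)\le C\eta_n\,a(\psi)^{1/2}\mathcal E(z)^{1/2}.$$

By (4.6),

$$\|F_n\psi-\hat F_n\psi\|\le C\eta_n\,a(\psi)^{1/2}. \tag{5.14}$$

Write $\psi=\psi_1+\psi_0$, where $\psi_1$ is the $\langle\cdot,\cdot\rangle_\alpha$-orthogonal projection of $\psi$ onto the span of the sample components. Then $\hat\Sigma\psi_0=0$ and $a(\psi_0)\le a(\psi)$. For $L=\lceil\sqrt{nK}\rceil$ and large $n$, (5.13) gives $M_L^{-1}\langle\Sigma\psi_0,\psi_0\rangle\le L^{-2m}\|\psi_0^{(m)}\|^2$. Hence, by (4.6),

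$$\|\psi_0\|\le CL^{-m}\|\psi_0^{(m)}\|\le C(K/L)^m\,a(\psi)^{1/2}. \tag{5.15}$$

The operator $\hat F_n$ fixes $\psi_0$ and multiplies each sample component by a number in $(0,1)$. By (2.1),

$$\|\hat F_n\psi\|\le\hat\rho_{\alpha,n}\|\psi_1\|+\|\psi_0\|\le C(\|\psi\|+\|\psi_0\|).$$

Since $K/L\to0$, this inequality together with (5.14) and (5.15) yields (4.7), contrary to Lemma 5. The claim follows. □
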